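# The Worst-Case Radius of Attraction of Uniformly Stable Extended Linearizations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feedback designs for extended linearizations $\dot\xi=A(\xi)\xi$ aim at a uniformly stable coefficient, $\|e^{tA(x)}\|\le Ke^{-\omega t}$, in order to reach states that the linearization does not cover. We determine what this property guarantees in the Euclidean norm when $K>1$ and $A$ is $L$-Lipschitz and uniformly stable on all of $\mathbb R^n$. For $n\ge8$, the worst-case radius of attraction is exactly $\omega/(K^2L)$, which the stability of the single matrix $A(0)$ already provides. The radius has the same order for $3\le n\le7$ and the larger order $\omega/(KL)$ for $n=2$. For $n\ge8$ and $K\ge2$, the decay criterion of Benner and Heiland, which also bounds the speed of the state, is optimal up to a constant factor. Finally, we construct plants and weights in dimension eight for which state-dependent Riccati feedback and its continuous updates fail just outside the radius that the constant LQR gain guarantees.

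## 1 Introduction

We study the initial values from which a system in *extended linear* or *state-dependent coefficient* (SDC) form
$$\dot\xi(t)=A(\xi(t))\,\xi(t),\qquad \xi(0)=x_0\in\mathbb R^n,\tag{1}$$
is certain to return to the origin. Such systems arise as closed loops under feedback from the *state-dependent Riccati equation* (SDRE). If $A$ is $L$-Lipschitz and $\|e^{tA(0)}\|\le Ke^{-\omega t}$, the classical linearization argument gives decay whenever
$$\|x_0\|<\frac{\omega}{K^2L}.\tag{2}$$
The standard stability theorems for SDRE feedback are of this local kind [1, 9].

To go beyond (2), Benner and Heiland [2] assume *uniform stability*: the bound $\|e^{tA(x)}\|\le Ke^{-\omega t}$ holds at every state of a bounded, forward invariant set $X$. Building on an estimate of Hill and Ilchmann for linear time-varying systems [6], they prove exponential decay on $X$ if
$$KLM\log2<\omega^2,\qquad M:=\sup_{x\in X}\|A(x)x\|.\tag{3}$$
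They also design an update of the Riccati feedback that keeps $K$ and $\omega$ under control. The update does not enforce a bound on $M$. Since SDRE-type feedback has been observed to enlarge regions of attraction [5], one may ask whether uniform stability alone guarantees an improvement of (2), or whether (3) can be substantially relaxed.

The negative results for (1) that we know of are qualitative. Pointwise Hurwitz coefficients do not imply global stability [11], even with an additional bound on their exponentials [8]. The counterexamples in [6] concern coefficients prescribed in time. Thresholds with the scaling of (2) are familiar from models of subcritical transition [10], but there only the linear part is required to be stable. We are not aware of an earlier determination of the radius, or of its order, under uniform stability.

Our main result is that, for $K>1$ and $n\ge8$, uniform stability on the whole space does not improve (2) at all. The examples combine a nonnormal linear part with two classical devices. One is the averaging effect of a fast rotation, cf. [4]. The other is a resonant nonlinearity, either that of Cherry's Hamiltonian example [3] or an autonomous version of the rotating coefficient of Markus and Yamabe [7]. The rotation hides the nonlinearity from every frozen matrix $A(x)$, but it does not change the norm of any trajectory.

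Section 2 proves the exact result. Section 3 treats $n\le7$ and shows that uniform stability improves the order of the radius only for $n\le2$. Section 4 shows that (3) is optimal up to a constant, and Section 5 transfers the lower bound to the feedback schemes. References to numbered statements of [2] are to its preprint of July 2016.

## 2 Uniform Stability versus Linearization

All norms are Euclidean or spectral. We identify $\mathbb C^m$ with $\mathbb R^{2m}$ and write $[S,H]=SH-HS$.

**Definition 2.1.** A matrix $A$ belongs to $\mathcal S_{K,\omega}$ if $\|e^{tA}\|\le Ke^{-\omega t}$ for all $t\ge0$. For $L,\omega>0$, the class $\mathcal U_n(K,L,\omega)$ consists of the $L$-Lipschitz maps $A\colon\mathbb R^n\to\mathbb R^{n,n}$ with all values in $\mathcal S_{K,\omega}$. Its *guaranteed radius* is the supremum of all $r$ such that, for every $A$ in the class, every solution of (1) with $\|x_0\|<r$ exists for all $t\ge0$ and tends to zero.

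By scaling time and state, the guaranteed radius has the form $r_n(K)\,\omega/L$. The function $r_n(K)$ is nonincreasing in $n$, since one can append the block $-\omega I$. If $K=1$ or $n=1$, then $x^{\mathsf T}A(x)x\le-\omega\|x\|^2$ and the radius is infinite.

We first recall what the linearization gives. For $r>0$, let $v$ solve $\dot v=-\omega v+KLv^2$ with $v(0)=Kr$, that is,
$$v(t)=\frac{Kr\,e^{-\omega t}}{1-\frac{K^2Lr}{\omega}(1-e^{-\omega t})},\qquad 0\le t<t^*.\tag{4}$$
Its escape time $t^*$ is finite exactly if $r>\omega/(K^2L)$.

**Proposition 2.2 (classical).** If $A$ is $L$-Lipschitz, $A(0)\in\mathcal S_{K,\omega}$, and $\|x_0\|\le r$, then $\|\xi(t)\|\le v(t)$ on $[0,t^*)$. In particular, (2) implies decay.

*Proof.* Variation of constants gives
$$\|\xi(t)\|\le u(t):=Kre^{-\omega t}+KL\int_0^te^{-\omega(t-s)}\|\xi(s)\|^2\,ds .$$
Since $\dot u\le-\omega u+KLu^2$ and $u(0)=Kr$, we have $u\le v$. ∎

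This estimate remains sharp when every $A(x)$ satisfies the bound assumed for $A(0)$.

**Theorem 2.3.** Let $n\ge8$, $K>1$, and $L,\omega,r>0$.

(a) For $0<t<t^*$, the supremum of $\|\xi(t)\|$ over all $A\in\mathcal U_n(K,L,\omega)$ and $\|x_0\|=r$ equals $v(t)$.

(b) For $t>t^*$, there are $A\in\mathcal U_n(K,L,\omega)$ and $x_0$ with $\|x_0\|=r$ such that $\xi$ escapes to infinity before time $t$.

(c) If $A(x)\in\mathcal S_{K,\omega}$ is required only on a prescribed ball about the origin, of any finite size, then (a) and (b) hold with affine $A$.

**Corollary 2.4.** For $n\ge8$ and $K>1$, we have $r_n(K)=K^{-2}$.

The proof rests on three lemmas. We will use the standard consequence of the Dyson series that, for $A\in\mathcal S_{K,\omega}$,
$$\|e^{t(A+\Delta)}-e^{tA}\|\le Ke^{-\omega t}\big(e^{K\|\Delta\|t}-1\big),\qquad\text{hence}\quad A+\Delta\in\mathcal S_{K,\,\omega-K\|\Delta\|}.\tag{5}$$

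**Lemma 2.5.** Let $S$ be skew-symmetric, let $A_1$ commute with $S$, and let $\|H\|\le h$ and $N>2h$. Put $A=NS+A_1+[S,H]$ and $T=I-H/N$. Then
$$T^{-1}AT=NS+A_1+\Delta,\qquad \|\Delta\|\le 4h(\|A_1\|+h\|S\|)/N.\tag{6}$$
If the eigenvalues of $A_1$ have real parts less than $-\omega$, then for every $\varepsilon>0$ there is $c=c(S,A_1,\omega,\varepsilon)$ such that $N\ge c(1+h)^2$ implies
$$\|e^{tA}-e^{t(NS+A_1)}\|\le\varepsilon e^{-\omega t}\quad\text{for all }t\ge0.\tag{7}$$

*Proof.* Multiplying out gives
$$AT-T(NS+A_1)=-\big([A_1,H]+[S,H]H\big)/N.$$
Since $\|T^{-1}\|\le2$, this proves (6).

Choose $K_1$ and $\omega_1>\omega$ with $A_1\in\mathcal S_{K_1,\omega_1}$. As $e^{tNS}$ is orthogonal and commutes with $A_1$, also $NS+A_1\in\mathcal S_{K_1,\omega_1}$. For $N\ge c(1+h)^2$, both $\|\Delta\|$ and $\|T-I\|$ are $O(1/c)$, uniformly in $h$. Thus (7) follows for large $c$ from (5) and $e^{tA}=Te^{t(NS+A_1+\Delta)}T^{-1}$. ∎

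Next, we need nonlinearities that have this commutator form and still push the state outward at the full rate.

**Lemma 2.6.** For $(m,\ell)=(4,1)$ and for $(m,\ell)=(2,2)$, there are a skew-symmetric $S_0\in\mathbb R^{m,m}$, a unit vector $z_*$, and a positively homogeneous, $\ell$-Lipschitz map $G\colon\mathbb R^m\to\mathbb R^{m,m}$ such that

1. $\|G(z)\|\le\|z\|$ and $G(z_*)z_*=z_*$,
2. $G(e^{\theta S_0}z)=e^{\theta S_0}G(z)e^{-\theta S_0}$ for all $\theta\in\mathbb R$,
3. $G(z)=[S_0,H(z)]$ with $\|H(z)\|\le\|z\|$.

For $m=4$, the map $G$ is linear.

*Proof.* On $\mathbb C^2$, take
$$S_0z=(iz_1,-2iz_2),\qquad G(z)\zeta=\tfrac{\sqrt3}{2}\big(\bar z_2\bar\zeta_1+\bar z_1\bar\zeta_2,\ \bar z_1\bar\zeta_1\big),\qquad z_*=\big(\sqrt{2/3},\sqrt{1/3}\big).$$
Property 2 and $G(z_*)z_*=z_*$ follow by substitution. With $a=|z_1|$ and $b=|z_2|$, the Cauchy–Schwarz inequality gives
$$\|G(z)\|\le\tfrac{\sqrt3}{2}\left\|\begin{bmatrix}b&a\\a&0\end{bmatrix}\right\|=\tfrac{\sqrt3}{4}\big(b+\sqrt{b^2+4a^2}\big)\le\tfrac{\sqrt3}{4}\sqrt{\tfrac13+1}\,\sqrt{3b^2+b^2+4a^2}=\|z\|.$$
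Since $G$ is real linear, it is $1$-Lipschitz. Differentiating property 2 gives $G(S_0z)=[S_0,G(z)]$, so we can take $H(z)=G(S_0^{-1}z)$.

On $\mathbb C$, take $S_0z=iz$, $z_*=1$, and $G(z)\zeta=z^2\bar\zeta/|z|$ with $G(0)=0$. The map $ae^{i\theta}\mapsto ae^{2i\theta}$ is $2$-Lipschitz, and properties 1 and 2 are immediate. Since $G(z)$ anticommutes with $S_0$, property 3 holds with $H(z)=-\frac12S_0G(z)$. ∎

We now add a linear part that amplifies both the initial value and the nonlinearity. Let $K_1>1$ and $L_1,\omega_1,D,N>0$, and put $k=\sqrt{K_1^2-1}$. Let $\chi\colon[0,\infty)\to[0,\infty)$ be $1$-Lipschitz with $\chi(0)=0$. The radial map $\sigma(z)=\chi(\|z\|)z/\|z\|$, with $\sigma(0)=0$, is then $1$-Lipschitz. For $x=(z,y)\in\mathbb R^m\times\mathbb R^m$, define
$$A(x)=NS+A_1+\hat G(x),\tag{8}$$
where
$$S=\begin{bmatrix}S_0&0\\0&S_0\end{bmatrix},\quad A_1=\begin{bmatrix}-\omega_1I&kDI\\0&-(\omega_1+D)I\end{bmatrix},\quad \hat G(x)=\frac{L_1}{K_1}\begin{bmatrix}G(\sigma(z))&0\\kG(\sigma(z))&0\end{bmatrix}.$$
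We use the initial value $x_0=\frac r{K_1}(z_*,kz_*)$, which has norm $r$.

**Lemma 2.7.** The system (8) has the following properties.

(a) $A$ is $\ell L_1$-Lipschitz, and $A_1\in\mathcal S_{K_1,\omega_1}$.

(b) For $K>K_1$ and $\omega<\omega_1$, there is $c$, independent of $\chi$ and $\rho$, such that $A(x)\in\mathcal S_{K,\omega}$ whenever $\chi(\|z\|)\le\rho$ and $N\ge c(1+\rho)^2$.

(c) The solution is $\xi(t)=e^{tNS}(\alpha(t)z_*,\beta(t)z_*)$, where $\alpha,\beta$ do not depend on $N$ and $0<\beta\le k\alpha$. Moreover,
$$\dot\alpha\ge\big(\tfrac{L_1}{K_1}\chi(\alpha)-\omega_1\big)\alpha\tag{9}$$
and
$$\alpha(t)=r\kappa(t)+L_1\int_0^t\kappa(t-s)\,\alpha(s)\chi(\alpha(s))\,ds,\tag{10}$$
with $\kappa(t)=e^{-\omega_1t}\big(K_1(1-e^{-Dt})+K_1^{-1}e^{-Dt}\big)$.

(d) Let $\chi(a)=a$, and let $v_1,t_1^*$ be given by (4) with the constants $K_1,L_1,\omega_1$. As $D\to\infty$, we have $\alpha(t)\to v_1(t)$ for $0<t<t_1^*$. If $t>t_1^*$ and $D$ is large, then $\alpha$ escapes to infinity before time $t$.

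*Proof.* (a) The map $\zeta\mapsto(\zeta,k\zeta)/K_1$ is an isometry, which gives the Lipschitz constant. The projection $\Pi(z,y)=(z+ky,0)$ has norm $K_1$, and $A_1=-\omega_1I-D(I-\Pi)$. Therefore
$$e^{tA_1}=e^{-\omega_1t}\big((1-e^{-Dt})\Pi+e^{-Dt}I\big),$$
and this has norm at most $K_1e^{-\omega_1t}$.

(b) By Lemma 2.6, $\hat G(x)=[S,\hat H(x)]$ with $\|\hat H(x)\|\le L_1\chi(\|z\|)$. Apply (7) with $\varepsilon=K-K_1$.

(c) By properties 1 and 2 of Lemma 2.6, the stated function solves (1) if
$$\dot\alpha=-\omega_1\alpha+kD\beta+\tfrac{L_1}{K_1}\alpha\chi(\alpha),\qquad \dot\beta=-(\omega_1+D)\beta+\tfrac{kL_1}{K_1}\alpha\chi(\alpha).$$
Both components stay positive, which gives (9). The function $\beta-k\alpha$ starts at zero and has derivative $-\omega_1(\beta-k\alpha)-DK_1^2\beta$, so it stays nonpositive. Variation of constants with the formula for $e^{tA_1}$ gives (10).

(d) The function $v_1$ solves (10) with the kernel $\kappa_\infty(t)=K_1e^{-\omega_1t}$, and $0\le\kappa_\infty-\kappa\le K_1e^{-Dt}$. By comparison, $\alpha\le v_1$. Subtracting the two equations and applying Gronwall's inequality gives
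$$0\le v_1(t)-\alpha(t)\le rK_1e^{-Dt}+O(1/D)$$
on compact subintervals of $[0,t_1^*)$.

If $t_1^*<\infty$, then for large $D$ the function $\alpha$ exceeds any given level $a_0$ before time $t_1^*$. For $a_0\ge2K_1\omega_1/L_1$, inequality (9) gives $\dot\alpha\ge\frac{L_1}{2K_1}\alpha^2$ from then on. The remaining lifetime is thus at most $2K_1/(L_1a_0)$. ∎

*Proof of Theorem 2.3.* It suffices to take $n=8$, so $m=4$ and $\ell=1$. We choose $K_1\in(1,K)$, $L_1<L$, and $\omega_1>\omega$ close to the given constants.

With $\chi(a)=a$, the coefficient (8) is affine. By Lemma 2.7(b), it is uniformly stable on the prescribed ball once $N$ is large. Hence (c) follows from Lemma 2.7(d) and Proposition 2.2.

For the global statements, let $A^\rho$ be the coefficient (8) with $\chi(a)=\min\{a,\rho\}$ and $N=c(1+\rho)^2$. Then $A^\rho\in\mathcal U_8(K,L_1,\omega)$. Its amplitude $\alpha$ agrees with that of the affine system until it reaches $\rho$. Taking $\rho$ large proves (a).

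For (b), fix the constants and $D$ so that the affine system escapes strictly before time $t$. Put
$$\tilde A(x)=\tau(\|z\|)A^\rho(x),\qquad \tau(a)=1+\eta\max\{a-\rho,0\},\qquad \eta=\min\Big\{\frac1\rho,\ \frac{L-L_1}{\sup\|A^\rho\|}\Big\}.$$
Since $\tau\ge1$, the values of $\tilde A$ lie in $\mathcal S_{K,\omega}$. At $\|z\|=a>\rho$, the local Lipschitz constant of $A^\rho$ is at most $L_1\rho/a$, and $\tau(a)\le a/\rho$. Hence $\tilde A$ has Lipschitz constant at most $L_1+\eta\sup\|A^\rho\|\le L$.

The factor $\tau$ only reparametrizes time. Let $\rho\ge2K_1\omega_1/L_1$. Once $\alpha\ge\rho$, inequality (9) gives $\dot\alpha\ge\frac{L_1\rho}{2K_1}\tau(\alpha)\alpha$. As $\tau(a)\ge\max\{1,\eta a\}$, the remaining lifetime is at most
$$\frac{2K_1}{L_1\rho}\int_\rho^\infty\frac{da}{a\,\tau(a)}\le\frac{2K_1}{L_1\rho}\Big(1+\log\frac1{\eta\rho}\Big).$$
Since $1/\eta=O(\rho^2)$, this tends to zero as $\rho\to\infty$. The level $\rho$ is reached before the affine system escapes, so (b) follows. ∎

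## 3 The Guaranteed Radius in Low Dimensions

In the remaining dimensions, we determine the radius up to absolute constants.

**Theorem 3.1.** There are absolute constants $c,C>0$ such that, for all $K>1$,
$$\frac cK\le r_2(K)\le\frac CK,\qquad \frac1{K^2}\le r_3(K)\le\frac C{K^2},\qquad \frac1{K^2}\le r_n(K)\le\frac2{K^2}\quad(4\le n\le7).$$

We begin with the gain in the plane, which uses the stability of the frozen matrices along a segment through the origin.

**Lemma 3.2.** There is an absolute constant $c>0$ with $r_2(K)\ge c/K$.

*Proof.* Let $A\in\mathcal U_2(K,1,1)$. After an orthogonal change of coordinates,
$$A(0)=\begin{bmatrix}-a&b\\\tilde b&-a\end{bmatrix},\qquad a\ge1,\quad|\tilde b|\le b.$$
If $b\le a/2$, then $x^{\mathsf T}A(x)x\le(\|x\|-\frac12)\|x\|^2$, and the open disc of radius $\frac12$ is attracted.

So let $b>a/2$. We work on $\|x\|\le\varepsilon$, with an absolute constant $\varepsilon\le\frac14$ to be fixed below. The entries $g_{ij}(x)$ of $A(x)-A(0)$ are $1$-Lipschitz and bounded by $\varepsilon$. Define
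$$\delta(q)=a^2-b\big(\tilde b+g_{21}(q,0)\big),\qquad|q|\le\varepsilon.$$
We claim that
$$\delta(q)\ge\frac a2,\qquad \Big(\frac b{22K}\Big)^2\le a^2+\delta(q)\le10b^2.\tag{11}$$

At the point $(q,0)$, the inequality $\det(A+I)\ge0$ reads
$$(1+g_{12}/b)(a^2-\delta)\le(a-1-g_{11})(a-1-g_{22}).$$
Since $|g_{12}/b|\le2\varepsilon/a$, we obtain
$$a^2-\delta\le\frac{a(a-1+\varepsilon)^2}{a-2\varepsilon}\le a(a-1+\varepsilon),$$
which proves the first claim. The upper bound in (11) follows from $a<2b$ and $\varepsilon<b$.

For the remaining bound, put $\lambda=\sqrt{a^2+\delta(q)}\ge a$. Then $0<\det(\lambda I-A(q,0))\le9\lambda^2+2\lambda^2$. The upper right entry of the resolvent is therefore at least $b/(22\lambda^2)$. The resolvent is the Laplace transform of the exponential, so its norm is at most $K/\lambda$. Hence $b\le22K\lambda$, and (11) is proved.

In the coordinates $q=x_1$ and $p=-ax_1+bx_2$, the system becomes
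$$\dot q=p+d_1,\qquad \dot p=-2ap-\delta(q)q+d_2,$$
with
$$d_1=g_{11}q+g_{12}x_2,\qquad d_2=-ad_1+g_{22}bx_2+b\big(g_{21}(x)-g_{21}(q,0)\big)q.$$
Using $bx_2=p+aq$, we get
$$|d_1|\le\varepsilon(3|q|+|p|/b),\qquad |d_2|\le\varepsilon(5a|q|+4|p|).$$

Consider
$$V=\tfrac12b^2x_2^2+\int_0^{x_1}(a^2+\delta(s))s\,ds,\qquad \Theta=a\big(p^2+\delta(q)q^2\big).$$
Direct differentiation gives
$$\dot V=-\Theta+\big(ap+(2a^2+\delta)q\big)d_1+(p+aq)d_2.$$
By (11), each of $p^2$, $a^2q^2$, and $\delta q^2$ is at most $2\Theta$. Moreover, $a/b\le2$ and $\sqrt\delta/b\le\sqrt{10}$. The two error terms are thus bounded by $C\varepsilon\Theta$ with an absolute constant $C$. We fix $\varepsilon$ so that $\dot V\le-\Theta/2$.

Finally, (11) gives $(b/22K)^2\|x\|^2\le2V\le10b^2\|x\|^2$. Solutions with $\|x_0\|<\varepsilon/(70K)$ therefore stay in the disc of radius $\varepsilon$ and tend to zero. ∎

The upper bounds for $n=2,3$ come from stretching two fixed systems with parametric resonance. Let $\nu=100$ and $\phi(z)=24z_1z_2/\max\{1,\|z\|^2\}$ for $z\in\mathbb R^2$. Then $\phi$ is Lipschitz and $|\phi|\le12$. Put
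$$A^{(2)}(z)=\begin{bmatrix}-1&\phi(z)-\nu\\\nu&-1\end{bmatrix},\qquad A^{(3)}(z,y)=\begin{bmatrix}-1&-\nu&D\\\nu&-1&0\\0&\phi(z)&-1-D\end{bmatrix}.$$

**Lemma 3.3.** For a sufficiently large fixed $D$, there are $K_0,\omega_0>0$ such that both coefficients take their values in $\mathcal S_{K_0,\omega_0}$. The solutions starting at $(4,0)$ and at $(0,0,4)$, respectively, are unbounded.

*Proof.* The eigenvalues of $A^{(2)}$ have real part $-1$. The characteristic polynomial of $A^{(3)}$ is
$$s^3+(3+D)s^2+(3+\nu^2+2D)s+(1+\nu^2)(1+D)-D\nu\phi.$$
Its constant term is positive and $O(D)$, while the product of the two middle coefficients exceeds $2D^2$. It is therefore Hurwitz for large $D$. Compactness of the range of $\phi$ gives $K_0$ and $\omega_0$.

Suppose that $\dot w=A^{(2)}(w)w+d$ with $\|d\|\le\|w\|$. Let $\theta$ be the polar angle of $w$. While $\|w\|\ge1$, we have $\phi(w)=12\sin2\theta$, so that
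$$\tfrac d{dt}\log\|w\|\ge1-3\cos4\theta,\qquad|\dot\theta-\nu|\le13.$$
Hence $\log\|w\|+\frac3{4\nu}\sin4\theta$ has derivative at least $1-39/\nu>\frac12$. Every such solution that reaches norm $2$ thus tends to infinity. Taking $d=0$ settles the planar case.

In dimension three, put $w=(z_1+y,z_2)$. Then $\dot w=A^{(2)}(w)w+d$ with
$$d=\big(\phi(z)z_2-\phi(w)w_2,\ -\nu y\big).$$
The map $z\mapsto\phi(z)z_2$ is globally Lipschitz, so $\|d\|\le C_1|y|$. While $q:=|y|/\|w\|\le1$, it follows that $\|\dot w\|\le C_2\|w\|$ and, almost everywhere, $\dot q\le12-(D-C_2)q$. The constants $C_1,C_2$ do not depend on $D$.

Since $q(0)=1$, for large $D$ the bound $q\le1$ persists, and $q\le1/C_1$ for all $t\ge t_0:=(\log2)/C_2$. As $\|w(t_0)\|\ge2$, the growth estimate applies from $t_0$ on. ∎

*Proof of Theorem 3.1.* The lower bounds are Proposition 2.2 and Lemma 3.2.

For $n=4$, use (8) with $m=2$, $L_1=L/2$, and $\chi(a)=\min\{a,\rho\}$. Let $r>2\omega/(K^2L)$, and take $K_1,\omega_1$ close to $K,\omega$. For $D$, $\rho$, and $N$ chosen large in this order, Lemma 2.7 gives a coefficient in $\mathcal U_4(K,L,\omega)$ with an unbounded solution. Hence $r_4(K)\le2/K^2$.

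With the same $G$ and $\chi$, consider the planar coefficient $NS_0-\omega_1I+\frac L2G(\sigma(z))$, where $\rho\ge2\omega_1/L$. It lies in $\mathcal U_2(K,L,\omega)$ for large $N$ by Lemma 2.5, and the circle of radius $2\omega_1/L$ is a periodic orbit. Thus $r_3(K)\le r_2(K)\le2$, which suffices for $K\le K_0$.

For $K>K_0$, put $k=K/K_0$, and let $\Sigma=\operatorname{diag}(k,1)$ for $n=2$ and $\Sigma=\operatorname{diag}(1,1,k)$ for $n=3$. The coefficient $\Sigma^{-1}A^{(n)}(\Sigma x)\Sigma$ takes values in $\mathcal S_{K,\omega_0}$ and has an unbounded solution with initial norm $4/k$. Its only nonconstant entry is $\phi(kx_1,x_2)/k$ for $n=2$ and $\phi(x_1,x_2)/k$ for $n=3$. If $L_0$ is the Lipschitz constant of $\phi$, these entries have Lipschitz constants at most $L_0$ and $L_0/k$. Therefore
$$r_2(K)\le\frac{4L_0}{\omega_0k},\qquad r_3(K)\le\frac{4L_0}{\omega_0k^2}.\qquad∎$$

## 4 Conditions that Bound the Speed

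The examples of Section 2 rotate quickly. One might hope that this requires a violation of (3) by a factor that grows with $K$. In fact, a constant factor suffices.

**Theorem 4.1.** For every $\varepsilon>0$ there is $C_\varepsilon$ with the following property. For all $n\ge8$, $K\ge2$, and $L,\omega>0$, there are $A\in\mathcal U_n(K,L,\omega)$ and a compact, convex, forward invariant set $X$ such that

- $X$ contains the closed ball of radius $(1+\varepsilon)\,\omega/(K^2L)$ about the origin,
- $M=\sup_{x\in X}\|A(x)x\|$ satisfies $KLM\le C_\varepsilon\omega^2$,
- some solution starting in that ball does not tend to zero.

In particular, the factor $K$ in (3) cannot be replaced by any function that is $o(K)$, even for initial values this close to the range (2).

*Proof.* By scaling, we may take $\omega=1$ and $L=1/K$. We may also take $n=8$, since further coordinates can be given the dynamics $\dot x_j=-x_j$ and confined to a ball of radius $1+\varepsilon$.

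Put $\rho=\sqrt{1+\varepsilon}$ and fix $\vartheta\in[\frac34,1)$ with $\vartheta^2\rho>1$. We use (8) with $m=4$ and
$$K_1=\vartheta K,\quad L_1=1/K,\quad\omega_1=1/\vartheta,\quad r=\rho^2/K,\quad\chi(a)=\min\{a,\rho^2/a\}.$$
Then $1\le k\le K_1$. We show that $D$ and $N$ can be chosen independently of $K$.

*The solution does not decay.* In (10), we have $\kappa\ge K\kappa_0$ with $\kappa_0(t)=\vartheta e^{-t/\vartheta}(1-e^{-Dt})$, and $\alpha\chi(\alpha)=\min\{\alpha^2,\rho^2\}$. Let $t\ge t_0:=D^{-1/2}$. If $\alpha\ge\rho$ on $[t_0,t)$, then
$$\alpha(t)\ge\rho^2\Big(\kappa_0(t)+\int_0^{t-t_0}\kappa_0(s)\,ds\Big)\ge\rho^2\big(\vartheta^2-e^{-\sqrt D}-D^{-1/2}-D^{-1}\big).$$
Fix $D$ so that the right-hand side exceeds $\rho$. The hypothesis is void at $t=t_0$, so by continuity $\alpha>\rho$ for all $t\ge t_0$.

*Uniform stability.* Let $\Sigma=\operatorname{diag}(I,kI)$. The matrix $\Sigma A_1\Sigma^{-1}$ does not depend on $K$. Moreover, $\Sigma\hat G(x)\Sigma^{-1}=[S,\tilde H(x)]$ with
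$$\|\tilde H(x)\|\le\tfrac{L_1}{K_1}\sqrt{1+k^4}\,\rho\le\rho.$$
Apply (7) to $\Sigma A(x)\Sigma^{-1}$ with tolerance $1-\vartheta$. This fixes $N$ independently of $K$. Since $\Sigma$ has condition number $k$, transforming back gives
$$\|e^{tA(x)}\|\le\big(K_1+k(1-\vartheta)\big)e^{-t}\le Ke^{-t}.$$

*The invariant set.* Since $\|G(\sigma(z))z\|\le\rho^2$, every solution satisfies
$$\tfrac d{dt}\|z\|\le-\|z\|+D\|ky\|+\rho^2,\qquad\tfrac d{dt}\|ky\|\le-\|ky\|+\rho^2$$
almost everywhere. Hence
$$X=\{\|z\|\le(D+1)\rho^2,\ \|ky\|\le\rho^2\}$$
is forward invariant, and it contains the ball of radius $r$. On $X$, we have $\|A(x)x\|\le\|\Sigma A(x)\Sigma^{-1}\|\,\|\Sigma x\|$, which is bounded in terms of $\varepsilon$ alone. As $KL=1$, this is the required bound on $KLM$. ∎

A different relaxation is proposed in [2, Lem. 3.4]. There, $LM$ is replaced by the average
$$m_t=\inf_{s_0}\ \sup_\xi\ \frac{\int_0^te^{-\omega(t-s)}\|A(\xi(s))-A(\xi(s_0))\|\,\|\xi(s)\|\,ds}{\int_0^te^{-\omega(t-s)}|s-s_0|\,\|\xi(s)\|\,ds},$$
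where $\xi$ ranges over the nonzero solutions starting in a set $X_0$. Decay is then inferred if $t^{-1}\log K+\sqrt{Km_t\log2}<\omega$ for some $t$. This condition is not sufficient.

**Example 4.2.** On $\mathbb C$, let $A(z)=2S_0-I+G(z)$ with the data of Lemma 2.6, and let $X_0$ be the closed unit disc. Since $\frac d{dt}|\xi|=-|\xi|+|\xi|^2$, the disc is invariant and its boundary is a periodic orbit. From $(A(z)+I)^2=(|z|^2-4)I$, we get $A(z)\in\mathcal S_{3,1}$ on $X_0$.

For every solution, the weight $e^s|\xi(s)|$ is nondecreasing. With $s_0=0$, the weighted mean of $|s-s_0|$ is therefore at least $t/2$, while $\|A(\xi(s))-A(\xi(0))\|\le2$. Thus $m_t\le4/t$, and the condition holds for large $t$ despite the periodic orbit.

## 5 Limits of Riccati Based Feedback and Its Updates

We now consider a plant $\dot\xi=\mathcal A(\xi)\xi+Bu$ with feedback $u=-F(\xi)\xi$. For weights $Q,R\succ0$, put $W=BR^{-1}B^{\mathsf T}$. Let $P(x)$ be the stabilizing solution of the SDRE
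$$\mathcal A(x)^{\mathsf T}P+P\mathcal A(x)-PWP+Q=0,\tag{12}$$
and let $Z(x)=\mathcal A(x)-WP(x)$.

The scheme of [2, Sec. 4], with $R$ kept fixed as in the experiments there, solves (12) at a base point $\bar x$. At later states $x$, it solves the Sylvester equation
$$\mathcal A(x)E-EZ(\bar x)=\mathcal A(\bar x)-\mathcal A(x).\tag{13}$$
Initially $\bar x=x_0$, and the base point is reset when $\|E\|$ exceeds a threshold $\epsilon<1$. We compare the three gains
$$F_{\rm lqr}=R^{-1}B^{\mathsf T}P(0),\qquad F_{\rm sdre}(x)=R^{-1}B^{\mathsf T}P(x),\qquad F_{\rm upd}(x)=R^{-1}B^{\mathsf T}P(\bar x)(I+E)^{-1}.$$
If $\mathcal A$ is $L$-Lipschitz and $Z(0)\in\mathcal S_{K,\omega}$, then $F_{\rm lqr}$ succeeds in the range (2). No larger radius in terms of $K,L,\omega$ can be guaranteed for the other two.

**Theorem 5.1.** Let $K>1$, $L,\omega>0$, $r>\omega/(K^2L)$, and $0<\epsilon<1$. There are a bounded $L$-Lipschitz map $\mathcal A\colon\mathbb R^8\to\mathbb R^{8,8}$, weights $Q,R\succ0$, and $x_0$ with $\|x_0\|=r$ such that the following hold with $B=I$.

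(a) For all $x,\bar x$, equation (12) has a stabilizing solution, and (13) has a unique solution, which satisfies $\|E\|<\epsilon$. In particular, no reset occurs.

(b) For each of the three gains, $\mathcal A(x)-F(x)\in\mathcal S_{K,\omega}$ for all $x$.

(c) For each of the three gains, the closed-loop solution starting at $x_0$ tends to infinity.

We first show that a fast rotation hides the nonlinearity from both matrix equations.

**Lemma 5.2.** Let $\mathcal A(x)=NS+\mathcal A_1+[S,H(x)]$, where $S$ is skew-symmetric and $\|H(x)\|\le h$. Let $P_1$ be the stabilizing Riccati solution for $(\mathcal A_1,W,Q)$. Suppose that $\mathcal A_1,W,Q,P_1$ commute with $S$, and that $\mathcal A_1$ and $Z_1=\mathcal A_1-WP_1$ have no common eigenvalue. Then, for large $N$, equation (12) has a stabilizing solution, (13) is uniquely solvable, and
$$P(x)=P_1+O(1/N),\qquad E=O(1/N),$$
uniformly in $x$ and $\bar x$.

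*Proof.* Since $S^{\mathsf T}P_1+P_1S=0$, the matrix $P_1$ also solves the Riccati equation for $NS+\mathcal A_1$. The closed loop $Z_N=NS+Z_1$ satisfies $\|e^{tZ_N}\|=\|e^{tZ_1}\|$. Hence the inverse of $Y\mapsto Z_N^{\mathsf T}Y+YZ_N$ is bounded uniformly in $N$.

Let $T=T(x)$ be as in (6), and write $T^{\mathsf T}P(x)T=P_1+Y$. Then (12) becomes the Riccati equation with data
$$\big(NS+\mathcal A_1+\Delta,\quad T^{-1}WT^{-\mathsf T},\quad T^{\mathsf T}QT\big).$$
These differ from $(NS+\mathcal A_1,W,Q)$ by $O(1/N)$. The equation thus reads
$$Z_N^{\mathsf T}Y+YZ_N=YWY+\mathcal R(Y),$$
where $\mathcal R$ is a polynomial map of degree at most two on the symmetric matrices, with coefficients $O(1/N)$. The contraction principle gives a symmetric solution $Y=O(1/N)$. For this solution,
$$T(x)^{-1}Z(x)T(x)=Z_N+O(1/N),\tag{14}$$
so it is stabilizing by (5).

Equation (13) is equivalent to $\mathcal A(x)(I+E)-(I+E)Z(\bar x)=WP(\bar x)$. Substitute $I+E=T(x)UT(\bar x)^{-1}$. By (6) and (14),
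$$\big(\mathcal L_N+O(1/N)\big)U=WP_1+O(1/N),\qquad\mathcal L_NU:=N[S,U]+\mathcal A_1U-UZ_1.$$
The operator $U\mapsto[S,U]$ is skew-adjoint for the Frobenius inner product and commutes with $\mathcal L_0$. On each of its complex eigenspaces, $\mathcal L_N=\mathcal L_0+iN\mu$ for some real $\mu$. For $\mu=0$, this is invertible by the eigenvalue assumption. For $\mu\ne0$, its inverse is $O(1/N)$. Hence $\mathcal L_N^{-1}$ is uniformly bounded for large $N$. Since $\mathcal L_NI=WP_1$, the solution is unique and $U=I+O(1/N)$. ∎

Second, the escape in (8) survives small perturbations, uniformly in $N$.

**Lemma 5.3.** Consider (8) with $m=4$ and $r>\omega_1/(K_1^2L_1)$, and fix $D$ so that the affine system escapes in finite time. There are $\rho,\delta>0$, independent of $N$, with the following property. For $\chi(a)=\min\{a,\rho\}$, every solution of
$$\dot\xi=A(\xi)\xi+d(t),\qquad\xi(0)=x_0,\qquad\|d(t)\|\le\delta\|\xi(t)\|,$$
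tends to infinity.

*Proof.* Passing to $e^{-tNS}\xi$ removes the rotation and preserves the bound on $d$. So we may take $N=0$. Let $\delta\le1$ and $\gamma=L_1\rho/K_1$, and write $\hat z=z/\|z\|$. The cubic form
$$\psi(z)=\langle G(z)z,z\rangle=\tfrac{3\sqrt3}{2}\operatorname{Re}(z_1^2z_2)$$
has gradient $3G(z)z$.

If $G(\hat z)\hat z=\lambda\hat z$ with real $\lambda\ne0$, taking moduli gives $|\hat z_2|^2=\lambda^2/3$ and $|\hat z_1|^2=2\lambda^2/3$, so $\lambda=\pm1$. By compactness, there is therefore $c_0>0$ with $\|G(\hat z)\hat z\|^2-\psi(\hat z)^2\ge c_0$ whenever $\psi(\hat z)=\frac12$.

Consider the open set
$$\Omega=\big\{\|z\|>\rho,\ \ \psi(\hat z)>\tfrac12,\ \ q<k\big\},\qquad q:=\|y-kz\|/\|z\|.$$
On its closure, $\dot z=\gamma\|z\|G(\hat z)\hat z+O(\|z\|)$ and $\dot y-k\dot z=O(\|z\|)$, with constants independent of $\rho$. Consequently, with $C$ independent of $\rho$,
$$\tfrac d{dt}\log\|z\|\ge\tfrac\gamma2-C,\qquad \dot q\le C-\big(\tfrac\gamma2-C\big)q,$$
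$$\tfrac d{dt}\psi(\hat z)\ge3\gamma\big(\|G(\hat z)\hat z\|^2-\psi(\hat z)^2\big)-C.$$
For large $\rho$, these inequalities point strictly inward on the boundary of $\Omega$. Thus $\Omega$ is forward invariant, and solutions in it grow exponentially.

The unperturbed solution has $\hat z=z_*$, so $\psi(\hat z)=1$. It has $q<k$ because $0<\beta\le k\alpha$. Its amplitude reaches $\rho$ and, by (9), passes it. It therefore lies in $\Omega$ at some finite time. By Gronwall's inequality, so does every perturbed solution if $\delta$ is small. ∎

*Proof of Theorem 5.1.* Choose $K_1\in(1,K)$, $L_1=L$, and $\omega_1>\omega$ with $r>\omega_1/(K_1^2L_1)$. Put $p=\frac32\omega_1$, and take $D>p$, $\rho$, $\delta$, and $A$ as in Lemma 5.3. Define
$$\mathcal A(x)=A(x)+pI,\qquad x^{\mathsf T}P_1x=\|z+ky\|^2+\|y\|^2,$$
$$R=P_1/p,\qquad Q=-A_1^{\mathsf T}P_1-P_1A_1-pP_1.$$
In the coordinates $(z+ky,y)$, the matrix $A_1$ is diagonal with entries $-\omega_1$ and $-\omega_1-D$. Hence $Q\succeq(2\omega_1-p)P_1\succ0$.

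By construction, $P_1$ solves the Riccati equation for $\mathcal A_1=A_1+pI$, with gain $pI$ and closed loop $Z_1=A_1$. All these matrices have scalar blocks and so commute with $S$. The spectra of $\mathcal A_1$ and $Z_1$ are disjoint because $D>p$.

For large $N$, Lemma 5.2 now gives (a) and shows that all three gains equal $pI+O(1/N)$, uniformly in the state. The solutions of (12) and (13) depend smoothly on the matrix $\mathcal A(x)$, so the closed loops are well posed. Each has the coefficient $A(x)+O(1/N)$.

Lemma 2.7(b), applied with a rate strictly between $\omega$ and $\omega_1$, and (5) give (b). Lemma 5.3 gives (c). ∎

**Remark 5.4.** The plant is easy to control: the feedback $u=-px-\hat G(x)x$ makes the closed loop linear and exponentially stable. The factorization and the weights are part of the example, and other choices may do better on the same plant.

## 6 Conclusion

For $K>1$ and $n\ge8$, global uniform stability of an extended linearization gives exactly the worst-case transient bound, escape time, and radius of attraction that the linearization gives. For $3\le n\le7$ it improves the radius by at most a constant factor, while in the plane it gains a factor of order $K$. The reach of the general criterion of Benner and Heiland therefore depends on its bound on the speed, and for $K\ge2$ that bound is optimal up to a constant. Keeping $K$ and $\omega$ fixed by feedback updates does not by itself enlarge the guaranteed radius.

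We have not determined the exact constants for $2\le n\le7$, the least dimension in which $r_n(K)=K^{-2}$, or the best constant in (3). It would also be useful to know whether an update that monitors the rate of change of $E$, in addition to its size, admits a better guarantee.
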